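\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}

\begin{document}
\title{Multiple shape parameters beyond decomposable graphs:
inadmissibility of maximum likelihood, and minimax rates above the treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized $G$-Wishart priors have one shape parameter per vertex, and simulations suggest that the extra parameters reduce Stein's loss for the covariance matrix. We prove that they do, and measure by how much. First, take any graph with an edge and any sample size $n$ at which the maximum likelihood estimator (MLE) exists almost surely. We show that the MLE is inadmissible: the posterior mode under an improper generalized $G$-Wishart prior beats it by an explicit margin. Second, suppose that $n$ is at least an absolute constant times the treewidth plus one. We show that the minimax risk, with no restriction on eigenvalues, is within absolute constants of
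\[
\frac{p+e_n}{n}+\sum_{v:\,d_v>n}\log\Big(1+\frac{d_v}{n}\Big).
\]
Here $p$ is the number of vertices, the $d_v$ are the degrees, and $e_n$ counts the edges whose ends both have degree at most $n$. In the same range the worst-case risk of the MLE has order $(p+|E|)/n$, which can be larger by a factor of order $n$. Posterior modes and posterior means of the covariance under fixed priors with one shape parameter do no better. For Generalized Bartlett graphs the condition on $n$ is necessary up to the constant.
\end{abstract}

\section{Introduction}

Covariance estimation under known conditional independences is a basic task in multivariate analysis. For the complete graph, \citet{js} improved the sample covariance matrix by rescaling each column of its Cholesky factor separately. Priors with several shape parameters are the Bayesian form of this idea. They were developed for decomposable graphs by \citet{lm} and \citet{rmc}. \citet{krs} defined such a family, the generalized $G$-Wishart, on every graph, and gave a Gibbs sampler for the class of Generalized Bartlett graphs. Their evidence that the extra parameters help is a simulation on a non-decomposable graph with a few vertices of high degree.

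To make the question precise, let $G=(V,E)$ be a known graph on $p$ vertices. We observe $n$ independent $N_p(0,\Sigma)$ vectors, where $\Omega=\Sigma^{-1}$ vanishes at the non-edges of $G$. An estimate $T$ of $\Sigma$ incurs Stein's loss
\begin{equation}\label{loss}
\ell(T,\Sigma)=\tr(T\Omega)-\log\det(T\Omega)-p .
\end{equation}
Can shape parameters improve on maximum likelihood at every $\Omega$? How small can the worst-case risk be made, and does one shape parameter suffice?

The exact answers known to us need a closed form for the MLE. \citet{konno} and \citet{sun} extended the James--Stein argument to lattice conditional independence models and star-shaped models. \citet{weh} obtained dominating estimators of $\Omega$ under squared error for decomposable graphs. A non-decomposable model has no such closed form, and its symmetry group is generally too small for invariance arguments \citep{dkz}. As for rates, \citet{dmr} found the minimax rate in total variation for every graph. It is determined by the number of parameters $p+|E|$, and it is trivial when $n$ is below that number. \citet{bg} obtained posterior rates for banded models under eigenvalue bounds.

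This paper answers the questions without assuming decomposability. Theorem \ref{thm:dom} shows that a generalized G-Wishart posterior mode, under an improper prior, dominates the MLE on every graph with an edge, whenever the MLE exists almost surely. On the complete graph this mode is the James--Stein estimator. Theorem \ref{thm:minimax} gives the minimax risk up to absolute constants, provided $n$ is at least a constant times the treewidth plus one. The answer is not the parameter count divided by $n$. All the edges at a vertex of degree $d>n$ together cost only about $\log(1+d/n)$. The MLE pays about $d/n$ for them, and the usual single-shape estimators with fixed hyperparameters do no better (Theorem \ref{thm:single}). Multiple shape parameters can therefore change the order of the risk.

Section \ref{prelim} fixes notation. Section \ref{dom} proves the domination result and Section \ref{minimax} the minimax result. Section \ref{illus} treats Generalized Bartlett graphs and gives examples. Technical proofs are in the Supplemental Document.

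\section{Preliminaries}\label{prelim}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $h(x)=x-1-\log x$.

\subsection{Graph theoretic preliminaries}

We write $d_v$ for the degree of $v$, $G[A]$ for the subgraph induced on $A$, and $N=N(G)=p+|E|$. The number of edges between $A$ and $V\setminus A$ is $e(A)$.

Let $w=w(G)$ be the treewidth plus one. Thus $w$ is the least possible size of the largest clique in a decomposable cover of $G$, and also the least possible size of the largest bag in a tree decomposition. When we speak of earlier and later vertices, we refer to a perfect elimination ordering of an optimal cover. The later neighbours of $j$ in this cover form a complete set $\pa(j)$ with fewer than $w$ elements.

\begin{Def}
A set $A\subset V$ is \textbf{collapsible} if, for each connected component of $G[V\setminus A]$, the neighbours of that component in $A$ form a complete set.
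\end{Def}

\noindent This is the usual condition for the model to collapse onto $A$ \citep{fry}. Every complete set is collapsible, and in particular every single vertex is.

\subsection{Matrix theoretic preliminaries}

Let $\LL_G$ be the $N$-dimensional space of symmetric matrices that vanish at the non-edges of $G$, and let $\PP_G$ be its cone of positive definite elements. Two matrices \emph{agree on $G$} if they are equal on the diagonal and on the edges. They then have the same trace against every element of $\LL_G$.

For $T$ positive definite, $A\subset V$ and $B=V\setminus A$, put
\[
\beta(T)=T_{BA}T_A^{-1},\qquad T_{B|A}=T_B-T_{BA}T_A^{-1}T_{AB},\qquad T^{[A]}=T-[T_{B|A}]^0 ,
\]
where $[\,\cdot\,]^0$ pads a matrix with zeros. Then $\Sigma_{B|A}=\Omega_B^{-1}$, and block multiplication gives
\begin{equation}\label{chain}
\ell(T,\Sigma)=\ell(T_A,\Sigma_A)+\ell(T_{B|A},\Omega_B^{-1})
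+\tr\big[\Omega_B(\beta(T)-\beta(\Sigma))T_A(\beta(T)-\beta(\Sigma))^T\big].
\end{equation}
All three terms are nonnegative. If $K\in\PP_G$, then $K_B$ is block diagonal over the components of $G[B]$. Hence
\begin{equation}\label{schur}
K\in\PP_G\text{ and }A\text{ collapsible}\quad\Longrightarrow\quad K_{A|B}\in\PP_{G[A]} .
\end{equation}

\subsection{Maximum likelihood and generalized $G$-Wishart priors}

Let $X$ be the $p\times n$ data matrix, $X_A$ its rows in $A$, and $S=XX^T/n$. Put $\Lambda_T(K)=\log\det K-\tr(KT)$. The MLE $\widehat\Omega=\hS^{-1}$ maximizes $\Lambda_S$ over $\PP_G$. By \citet{dem}, $\hS$ is the only matrix that agrees with $S$ on $G$ and has inverse in $\PP_G$. It also has the largest determinant among positive definite matrices agreeing with $S$ on $G$. It follows that
\begin{equation}\label{lr}
\E\tr(\hS\Omega)=p,\qquad \ell(\hS,\Sigma)=\sup_{K\in\PP_G}\Lambda_S(K)-\Lambda_S(\Omega).
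\end{equation}

The risk of an estimator $T$ is $R(T,\Omega)=\E\,\ell(T,\Sigma)$, and the minimax risk is
\[
M_n(G)=\inf_T\ \sup_{\Omega\in\PP_G}R(T,\Omega).
\]
We allow any positive definite $T$. Replacing $T$ by the matrix of largest determinant that agrees with it on $G$ puts its inverse in $\PP_G$ and does not increase the loss.

Given an ordering of $V$, write $\Omega=LDL^T$ with $L$ unit lower triangular and $D$ diagonal. The generalized $G$-Wishart density on $\PP_G$ is proportional to
\[
\prod_{v\in V}D_v^{\delta_v/2}\exp\{-\tfrac12\tr(\Omega U)\}.
\]
The posterior has parameters $n+\delta_v$ and $nS+U$, and equal $\delta_v$ give the $G$-Wishart. We allow improper priors, with $U$ positive semidefinite and $\delta_v>-n$.

\section{Improving on maximum likelihood for any graph}\label{dom}

In this section the only assumption on $n$ is that the MLE exists almost surely. This forces every clique of $G$ to have at most $n$ vertices.

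\subsection{Definition of the estimator}

Take a strictly increasing chain $\emptyset=A_0\subset A_1\subset\dots\subset A_k=V$ of collapsible sets. Order $V$ so that $A_i$ consists of the last $|A_i|$ vertices. Call $A_i\setminus A_{i-1}$ the $i$th layer, and let $r_i$ be its size.

\begin{lem}\label{lem:mode}
Let $\mu_1,\dots,\mu_k>0$. Take $U=0$, and $\delta_v=n(\mu_i-1)$ on the $i$th layer. The inverse of the posterior mode is
\begin{equation}\label{mode}
\tS=\sum_{i=1}^k\mu_i^{-1}\big(\hS^{[A_i]}-\hS^{[A_{i-1}]}\big),
\end{equation}
and $\det\tS=\det\hS\,\prod_i\mu_i^{-r_i}$.
\end{lem}

\begin{proof}
For $K=LDL^T\in\PP_G$, let $K^{(i)}$ be the sum of $D_vL_{\cdot v}L_{\cdot v}^T$ over the $i$th layer. Then $K^{(1)}+\dots+K^{(i)}=[K_{A_i|V\setminus A_i}]^0$, so each $K^{(i)}$ lies in $\LL_G$ by \eqref{schur}. Hence the $k$ layers of $(L,D)$ vary independently, and the $D_v$ of one layer may be multiplied by any common positive number.

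Up to a constant, the log posterior is $n/2$ times
\[
\sum_i\Big\{\mu_i\sum_{v\in A_i\setminus A_{i-1}}\log D_v-\tr(K^{(i)}S)\Big\}.
\]
Substituting $\mu_iD_v$ for $D_v$ turns the $i$th term into a constant plus $\mu_i$ times the $i$th term of $\Lambda_S$. So the mode comes from $\widehat\Omega=\widehat L\widehat D\widehat L^T$ by multiplying $\widehat D$ by $\mu_i$ on the $i$th layer. Finally, $\hS=\sum_v\widehat D_v^{-1}m_vm_v^T$, where $m_v^T$ is row $v$ of $\widehat L^{-1}$, and the terms with $v\in A_i$ sum to $\hS^{[A_i]}$.
\end{proof}

\subsection{The domination theorem}

\begin{thm}\label{thm:dom}
Let $G$ be any graph, and suppose that the MLE exists almost surely. Take a chain of collapsible sets for which the numbers
\[
\delta^{(i)}=\frac{e(A_i)-e(A_{i-1})}{r_i},\qquad i=1,\dots,k,
\]
are nonincreasing. Then $\mu_i=1+\delta^{(i)}/n$ is positive, and the estimator \eqref{mode} satisfies
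\[
R(\tS,\Omega)\le R(\hS,\Omega)-\sum_{i=1}^kr_i\,h(\mu_i)<\infty\qquad\text{for every }\Omega\in\PP_G .
\]
In particular, if $G$ has an edge, the MLE is inadmissible under the loss \eqref{loss}.
\end{thm}

\noindent For the last assertion use the chain $\emptyset\subset\{v\}\subset V$ with $d_v>0$, which gains at least $h(1+d_v/n)$. On the complete graph a maximal chain gives $\delta^{(i)}=p+1-2i$, the James--Stein choice.

The proof needs no formula for $\hS$. It rests on the following inequality.

\begin{lem}\label{lem:cut}
If $A$ is collapsible and $B=V\setminus A$, then $\E\tr(\Omega_B\hS_{B|A})\le|B|-e(A)/n$.
\end{lem}

\begin{proof}
Let $W$ be any $B\times A$ matrix supported on edges of $G$. Put $Y=[\,\Omega_B^{-1}W,\ I\,]$, with columns indexed by $(A,B)$. Since $A$ is collapsible,
\[
Y^T\Omega_BY=\begin{pmatrix}W^T\Omega_B^{-1}W&W^T\\ W&\Omega_B\end{pmatrix}\in\LL_G .
\]
A Schur complement is the smallest residual covariance, so $\hS_{B|A}\preceq Y\hS Y^T$. As $\hS$ agrees with $S$ on $G$,
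\[
\tr(\Omega_B\hS_{B|A})\le\tr(Y^T\Omega_BYS)=\tfrac1n\big\|\Omega_B^{1/2}X_B+\Omega_B^{-1/2}WX_A\big\|_F^2 .
\]
At $W=\Omega_{BA}$ the matrix inside the norm is standard Gaussian and independent of $X_A$.

A vertex of $B$ forms a clique with its neighbours in $A$, so it has fewer than $n$ of them. Hence $W\mapsto WX_A$ is almost surely injective. The minimum of the squared norm over $W$ is therefore $\chi^2$ with $n|B|-e(A)$ degrees of freedom.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
We first check that $R(\hS,\Omega)<\infty$. The function $y=\det\hS$ of $X$ is positive and semialgebraic. So it satisfies an equation $\sum_ja_j(X)y^j=0$ with polynomial coefficients and $a_0\not\equiv0$. This gives $y\ge|a_0|/\sum_j|a_j|$ almost everywhere. The logarithm of the modulus of a nonzero polynomial is integrable under a Gaussian law, so the risk is finite.

Each vertex of the last layer has fewer than $n$ neighbours in $A_{k-1}$. Hence $\mu_k>0$, and all $\mu_i$ are positive. Put $Q_i=\tr(\Omega\hS^{[A_i]})$. By \eqref{lr} and Lemma \ref{lem:cut},
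\[
\E Q_i\ge|A_i|+e(A_i)/n=\sum_{j\le i}r_j\mu_j ,
\]
with equality for $i=k$. Summation by parts gives
\[
\tr(\Omega\tS)=\mu_k^{-1}Q_k-\sum_{i<k}(\mu_{i+1}^{-1}-\mu_i^{-1})Q_i .
\]
The differences $\mu_{i+1}^{-1}-\mu_i^{-1}$ are nonnegative, so $\E\tr(\Omega\tS)\le\sum_ir_i=p$. By Lemma \ref{lem:mode}, $R(\tS,\Omega)-R(\hS,\Omega)\le\sum_ir_i\log\mu_i$. This equals $-\sum_ir_ih(\mu_i)$, because $\sum_ir_i(\mu_i-1)=0$.
\end{proof}

\section{The minimax risk}\label{minimax}

Call $v$ a \emph{hub} if $d_v>n$. Let $e_n$ be the number of edges that contain no hub, and define
\[
\rho_n(G)=\frac{p+e_n}{n}+\sum_{v:\,d_v>n}\log\Big(1+\frac{d_v}{n}\Big).
\]

\begin{thm}\label{thm:minimax}
There are absolute constants $C_1,c,C>0$ such that, for every graph $G$ and every $n\ge C_1w(G)$,
\[
c\,\rho_n(G)\le M_n(G)\le C\,\rho_n(G).
\]
\end{thm}

\subsection{An estimator that attains the rate}

We need three lemmas. The first is the baseline that we will improve. It is proved in Supplemental Section \ref{pf:base}.

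\begin{lem}\label{lem:base}
There is an absolute constant $C_0$ such that, if $n\ge C_0w(G)$, then $R(\hS,\Omega)\le CN(G)/n$ for all $\Omega\in\PP_G$.
\end{lem}

The second enlarges a set so that few edges are needed to make it collapsible. It is proved in Supplemental Section \ref{pf:closure}.

\begin{lem}\label{lem:closure}
Every $A\subset V$ lies in a set $A'$ with $|A'|\le3|A|$ that carries a decomposable graph $H\supset G[A']$ with the following properties. The cliques of $H$ have at most $3w$ vertices, $A'$ is collapsible in $G\cup H$, and $w(G\cup H)\le4w$.
\end{lem}

\noindent We call $A'$ a \emph{closure} of $A$. The third lemma removes a closure from the problem exactly, using the error contrasts of \citet{pt}.

\begin{lem}\label{lem:contrast}
Let $A'$ be a closure, $B=V\setminus A'$ and $n'=n-3w>0$. From $X$ one can compute $n'$ independent $N(0,\Omega_B^{-1})$ vectors.
\end{lem}

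\begin{proof}
A component $J$ of $G[B]$ has a set $\partial J$ of at most $3w$ neighbours. Given $X_{A'}$, the matrices $X_J$ are independent. The columns of $X_J$ are independent normal vectors with covariance $\Omega_J^{-1}$, and $X_J$ has mean $-\Omega_J^{-1}\Omega_{J,\partial J}X_{\partial J}$. Choose, as a function of $X_{A'}$, an $n\times n'$ matrix $O_J$ with orthonormal columns and $X_{\partial J}O_J=0$. Now stack the matrices $X_JO_J$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:minimax}]
List the hubs by decreasing degree, $d_1\ge\dots\ge d_s>n$. If $s=0$, Lemma \ref{lem:base} suffices. Otherwise let $k\ge1$ be least with $4^{k-1}\ge s$. Put $s_0=0$ and $s_l=\min(4^{l-1},s)$ for $1\le l\le k$.

Let $A_0=\emptyset$. Let $A_l$ be a closure of the union of $A_{l-1}$ and the first $s_l$ hubs, with graph $H_l$. By induction, $|A_l|\le3\cdot4^l$. Put $B_l=V\setminus A_l$ and $\Sigma_l=\Omega_{B_l}^{-1}$, and define
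\[
Z_l=A_{l+1}\setminus A_l,\quad G_l=(G\cup H_{l+1})[B_l]\quad(l<k),\qquad G_k=G[B_k].
\]
Let $\hS_l$ be the MLE of $\Sigma_l$ for the graph $G_l$, computed from the $n'$ vectors of Lemma \ref{lem:contrast}. For large $C_1$ we have $n'\ge\max(n/2,4C_0w)$. With $N_l=N(G_l)$, Lemma \ref{lem:base} then gives $\E\,\ell(\hS_l,\Sigma_l)\le CN_l/n$.

Our estimator is
\begin{equation}\label{est}
T=\sum_{l<k}\gamma_l\big[\hS_l^{[Z_l]}\big]^0+\big[\hS_k\big]^0,\qquad
\gamma_l^{-1}=1+\frac{N_l}{4^ln},
\end{equation}
where terms with an empty index set are omitted. The set $Z_l$ is collapsible in $G_l$. So the $l$th term is the first summand of a posterior mode \eqref{mode}, with $\mu_1=1/\gamma_l$.

Apply \eqref{chain} successively to $Z_0,Z_1,\dots$. At stage $l$, the last term of \eqref{chain} is $\gamma_l$ times the corresponding term for $\hS_l$. It is therefore at most $\gamma_l\,\ell(\hS_l,\Sigma_l)$. Multiplying an $r\times r$ estimate by $\gamma\le1$ adds at most $r\log(1/\gamma)$ to its loss. Hence
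\[
\ell(T,\Sigma)\le\sum_{l<k}\Big\{\ell\big((\hS_l)_{Z_l},(\Sigma_l)_{Z_l}\big)+|Z_l|\log\frac1{\gamma_l}+\gamma_l\,\ell(\hS_l,\Sigma_l)\Big\}+\ell(\hS_k,\Sigma_k).
\]
By \eqref{schur}, $(\hS_l)_{Z_l}$ is the MLE for the graph $H_{l+1}[Z_l]$, and $(\Sigma_l)_{Z_l}$ belongs to that model. The model has at most $3w|Z_l|$ parameters, so the first term in braces has mean at most $C|Z_l|$. The set $B_k$ contains no hub, so $N_k\le p+e_n$. Therefore
\begin{equation}\label{levels}
R(T,\Omega)\le C\sum_{l<k}4^l\Big\{1+\log\Big(1+\frac{N_l}{4^ln}\Big)\Big\}+C\,\frac{p+e_n}{n}.
\end{equation}

Put $b=s+(p+e_n)/n$, so that $b\le C\rho_n(G)$. For $l<k$ we have $4^l\le4s\le4b$ and
\[
N_l\le p+e_n+s\,d_{s_l+1}+3w|A_{l+1}|\le Cb\,d_{s_l+1}.
\]
The braces in \eqref{levels} are thus at most $C+\log(4b/4^l)+\log(d_{s_l+1}/n)$. Weighted by $4^l$, the first two terms sum to at most $Cb$. For $1\le l<k$ there are at least $4^l/8$ indices $j\in(s_{l-1},s_l]$, and each has $d_j\ge d_{s_l+1}$. So the third terms, including the one with $l=0$, sum to at most $C\sum_j\log(d_j/n)$. This proves $R(T,\Omega)\le C\rho_n(G)$.
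\end{proof}

\subsection{The lower bound}

It is enough to bound $M_n(G)$ below by a multiple of each of the two terms of $\rho_n(G)$.

\begin{proof}[The term $(p+e_n)/n$]
Choose a bipartite set $E_0$ of at least $e_n/2$ edges containing no hub, and put $m=p+|E_0|$. By \citet{mss}, a bipartite graph of maximum degree $\Delta$ has a signed adjacency matrix of operator norm at most $2\sqrt\Delta$. For each $\theta\subset V\cup E_0$, sign the edges of $\theta$ in this way, and put a $1$ on the diagonal at each vertex of $\theta$. Call the result $W_\theta$. Then $\|W_\theta\|\le3\sqrt n$ and $\|W_\theta-W_{\theta'}\|_F^2\ge|\theta\triangle\theta'|$.

For $0<\eta\le1/6$, the matrix $\Omega_\theta=I+\eta W_\theta/\sqrt n$ lies in $\PP_G$ and has spectrum in $[1/2,3/2]$. The Kullback--Leibler divergence between any two of the sample laws is at most $C\eta^2m$. For every $T$, strong concavity of $\log\det$ on this range gives
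\[
\ell(T,\Omega_\theta^{-1})+\ell(T,\Omega_{\theta'}^{-1})
\ge2\log\det\frac{\Omega_\theta+\Omega_{\theta'}}2-\log\det(\Omega_\theta\Omega_{\theta'})
\ge\frac{c\eta^2|\theta\triangle\theta'|}{n}.
\]
If $m\ge8$, there are more than $2^{m/8}$ sets $\theta$ at pairwise distance at least $m/8$. Fano's method with a small absolute $\eta$ then gives $M_n(G)\ge cm/n$ \citep[Lemma 2.9 and Theorem 2.5]{tsy}. If $m<8$, two hypotheses suffice.
\end{proof}

For the hubs we use the following matrices. Let $B=V\setminus A$, and let $\beta$ be a $B\times A$ matrix supported on edges of $G$ whose columns $\beta_v$ are \emph{orthogonal}. Then
\begin{equation}\label{Kbeta}
K_\beta=\begin{pmatrix}I+\beta^T\beta&-\beta^T\\-\beta&I\end{pmatrix}\in\PP_G,\qquad\det K_\beta=1 .
\end{equation}
Orthogonality is what prevents nonzero entries between non-adjacent hubs.

\begin{proof}[The hub term]
\emph{Separating the scales.} Take $C_1\ge64$. Say that a hub $v$ has level $l=l(v)\ge0$ if $4^ln<d_v\le4^{l+1}n$. It has at least $d_v-w\ge4^ln/2$ earlier neighbours in $G$. Label the vertices independently, using $*$ with probability $1/2$ and $l\ge0$ with probability $2^{-l-2}$. Select a hub of level $l$ if its label is $*$ and at least $m_l=\lceil2^ln/32\rceil$ of its earlier neighbours have label $l$.

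The number of such neighbours is binomial with mean at least $2^ln/8\ge8$. By Chebyshev's inequality each hub is selected with probability at least $1/4$. So we can fix a labelling whose selected set $A$ satisfies
\[
\sum_{v\in A}(l(v)+1)\ge\frac14\sum_{v:\,d_v>n}(l(v)+1)\ge c\sum_{v:\,d_v>n}\log(1+d_v/n).
\]
For $v\in A$ of level $l$, fix a set $J_v$ of exactly $m_l$ earlier neighbours with label $l$. These sets avoid $A$. If $J_v$ meets $J_{v'}$, then $v$ and $v'$ have the same level and are adjacent in the cover.

\emph{The prior.} Within each level, process the selected hubs from last to first. Then $J_v$ meets fewer than $w$ of the previous sets, and $m_l\ge2w$. So we can choose a subspace of $\mathbb R^{J_v}$ of dimension $q=\lceil m_l/2\rceil$ that is orthogonal to the previous columns and depends measurably on them. Draw $\beta_v$ from $N(0,I/n)$ on this subspace, and set $\Omega=K_\beta$.

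Different levels are independent and occupy disjoint sets of vertices, so their Bayes risks add. It remains to show that a level $l$ with $a$ selected hubs contributes at least $ca(l+1)$. From now on we consider that level alone.

\emph{The Bayes risk.} Since $\det\Omega=1$, the least posterior expected loss is
\[
\log\det\E[\Omega\mid X]=\log\det(I+\Gamma),
\]
where $\Gamma$ is the Gram matrix of the vectors $\beta_v-\E[\beta_v\mid X]$ in the posterior $L^2$ space. Let $\mathcal F_v$ denote the previous columns, and put $t_v=\tr\operatorname{Cov}(\beta_v\mid X,\mathcal F_v)$. A Gram determinant is a product of successive squared distances, and conditional expectation is the best predictor. Hence $\det(I+\Gamma)\ge\prod_v(1+\E[t_v\mid X])$. By Jensen's inequality the Bayes risk is at least $\sum_v\E\log(1+t_v)$.

Let $I_v$ be the mutual information between $\beta_v$ and $X$ given $\mathcal F_v$. The divergence of the sample law at $\beta$ from that at $0$ is $n\|\beta\|_F^2/2$. The chain rule therefore gives
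\[
\sum_vI_v=I(\beta;X)\le\tfrac n2\,\E\|\beta\|_F^2=aq/2 .
\]
Among laws on $\mathbb R^q$ with a given total variance, the isotropic Gaussian has the largest entropy. Thus
\[
\frac q2\log\frac{2\pi e}{n}-I_v\le\frac q2\,\E\log\frac{2\pi e\,t_v}{q}.
\]
It follows that the average over $v$ of $\E\log t_v$ is at least $\log(q/n)-1$. The function $\log(1+e^x)$ is convex and increasing, and $q\ge2^ln/64$. Hence
\[
\sum_v\E\log(1+t_v)\ge a\log\Big(1+\frac{2^l}{64e}\Big)\ge ca(l+1).
\]
This completes the proof of Theorem \ref{thm:minimax}.
\end{proof}

\subsection{Comparison with a single shape parameter}

\begin{thm}\label{thm:single}
If $n\ge C_1w(G)$, with $C_1$ a large enough absolute constant, then
\[
c\,\frac{p+|E|}{n}\le\sup_{\Omega\in\PP_G}R(\hS,\Omega)\le C\,\frac{p+|E|}{n}.
\]
Take any $G$-Wishart prior whose parameters $U\succeq0$ and $\delta>-n$ do not depend on the data. Then the inverse of the posterior mode and the posterior mean of $\Sigma$ both have worst-case risk at least that of the MLE.
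\end{thm}

\noindent The proof is in Supplemental Section \ref{pf:single}. In this range, then, the MLE is minimax up to a constant exactly when $(p+|E|)/n=O(\rho_n(G))$.

\section{Generalized Bartlett graphs and illustrations}\label{illus}

\subsection{The sample size condition}

A graph is Generalized Bartlett if it has a decomposable cover in which the added edges form no triangle \citep[Lemma 2]{krs}. For these graphs the condition in Theorem \ref{thm:minimax} can be weakened only in its constant.

\begin{lem}\label{lem:gb}
If $G$ is Generalized Bartlett and $n<w(G)/3$, then $M_n(G)=\infty$.
\end{lem}

\noindent The proof is in Supplemental Section \ref{pf:gb}. We do not claim that the condition is necessary for other graphs.

\subsection{A four-cycle with pendant vertices}

The simulation in Section 7.1 of \citet{krs} has $n=100$ and $p=1000$. The graph is a four-cycle $b_1b_2b_3b_4$ whose vertices carry $49$, $99$, $299$ and $549$ leaves. The chain
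\[
\emptyset\subset\{b_4\}\subset\{b_3,b_4\}\subset\{b_1,b_2,b_3,b_4\}\subset V
\]
consists of collapsible sets, and gives $\delta^{(i)}=551,\,299,\,73,\,-1$. Theorem \ref{thm:dom} lowers the risk of the MLE by more than $5.6$ at every $\Omega$, with no tuning. For scale, $N/n=20$.

\subsection{A gain of order $n$ at every parameter value}

Join each vertex of a clique of size $d\ge1$ to each vertex of a cycle of length $m$. Take $n=\lceil C_1(d+3)\rceil$ and $m\ge n^3$. This graph is not decomposable. Triangulating the cycle from one vertex shows that it is Generalized Bartlett and that $w\le d+3$.

Here $\rho_n(G)\le Cm/n$, so \eqref{est} has risk at most $Cm/n$ everywhere. On the other hand, apply Theorem \ref{thm:dom} with $A_1$ equal to the clique. Since risks are nonnegative, $R(\hS,\Omega)\ge d\,h(1+m/n)\ge cm$. So \eqref{est} beats the MLE by a factor of at least $cn$ at every $\Omega$.

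\subsection{The Bayes rule with one shape parameter}

Theorem \ref{thm:single} does not cover the Bayes rule $\E[\Omega\mid X]^{-1}$, but this rule can also miss the rate. Keep $d$, $m$ and $n$ as above, delete the edges of the cycle, and add $m$ isolated vertices. The graph is now decomposable, and still $M_n(G)\le Cm/n$.

Let $B$ be the $2m$ vertices outside the clique. Under a fixed $G$-Wishart prior, Theorem 5 of \citet{krs} gives $\E[\Omega_{jj}\mid X]=(n+\delta+d_j+2)/c_j$ for $j\in B$. Here $c_j$ is the Schur complement of $nS+U$ at $j$, given the neighbours of $j$. If $\Sigma=tI$ and $t\to\infty$, then $c_j/t$ tends to a $\chi^2_{n-d_j}$ variable. By \eqref{chain}, Fatou's lemma and Jensen's inequality, the worst-case risk is at least
\[
m\,h\Big(\frac n{n+\delta+2}\Big)+m\,h\Big(\frac{n-d}{n+\delta+d+2}\Big).
\]
The two arguments have ratio at least $1+d/n\ge1+c$. So this is at least $cm$ for every $\delta$.

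\medskip
Our results concern the loss \eqref{loss} for $\Sigma$, and not the analogous loss for $\Omega$. The estimator \eqref{est} is assembled from several posterior modes, and we have not shown that it dominates the MLE on every graph.

\appendix
\section*{Supplemental Document}
\section{Proofs}

We use one standard fact \citep{ds}. The sample covariance of $n$ standard normal vectors, in dimension at most a small absolute multiple of $n$, has spectrum in $[3/4,3/2]$ with probability at least $1-2e^{-cn}$.

\subsection{Proof of Lemma \ref{lem:base}}\label{pf:base}

Let $\widetilde G$ be an optimal decomposable cover, and put $F_j=\{j\}\cup\pa(j)$. Since $p$ is unrestricted, some of the matrices $S_{F_j}$ may be far from their means. We condition on a short description of them.

\emph{Step 1: a label of small entropy.} Put $W_j=\Sigma_{F_j}^{-1/2}S_{F_j}\Sigma_{F_j}^{-1/2}$. Let $k_j\ge1$ be the least integer with $2^{-k_j}I\preceq W_j\preceq2^{k_j}I$. Set $\xi_j=0$ if the spectrum of $W_j$ lies in $[3/4,3/2]$. Otherwise let $\xi_j$ record $k_j$ and the entries of $W_j$, rounded down to multiples of $2^{-k_j}/w$. Any two matrices $W,W'$ with the same label satisfy $W\preceq2W'$.

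At most $(3w4^k)^{w^2}$ nonzero labels have $k_j=k$. Also $\E\tr(W_j+W_j^{-1})\le3w$, so $P(k_j>u)\le3w2^{-u}$ for integers $u\ge1$, and $\E k_j^2\le Cw$. By the Cauchy--Schwarz inequality, the entropy of $\xi_j$ is at most
\[
\log2+\E\big[1_{\xi_j\ne0}\{k_j\log2+w^2\log(3w4^{k_j})\}\big]\le\log2+Cw^4e^{-cn}\le C .
\]
Hence $\xi=(\xi_1,\dots,\xi_p)$ has entropy at most $Cp$.

\emph{Step 2: a change of measure.} Fix a value of $\xi$, with probability $e^{-b}>0$. Let $P_\xi$ and $\E_\xi$ denote the conditional law and expectation. The matrix $T=\E_\xi S$ is positive definite. By Step 1, the events
\[
\mathcal E_j=\{\tfrac12T_{F_j}\preceq S_{F_j}\preceq2T_{F_j}\}
\]
hold $P_\xi$-almost surely. Let $\widetilde K$ maximize $\Lambda_T$ over $\PP_{\widetilde G}$, and let $Q$ be the law of $n$ independent $N(0,\widetilde K^{-1})$ vectors. On $\PP_G$ define
\[
f(K)=\Lambda_S(K)-\Lambda_S(\widetilde K),\qquad \bar f(K)=\E_\xi f(K)=\Lambda_T(K)-\Lambda_T(\widetilde K)\le0 .
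\]
Since $\log(dP/dQ)=\frac n2f(\Omega)$, we have $b=\KL(P_\xi\|P)=\KL(P_\xi\|Q)-\frac n2\bar f(\Omega)$. Therefore
\begin{equation}\label{twob}
\KL(P_\xi\|Q)\le b,\qquad-\bar f(\Omega)\le2b/n .
\end{equation}

\emph{Step 3: an exponential moment.} We claim that, for an absolute $\varepsilon\in(0,1/4]$ and every $K\in\PP_G$,
\begin{equation}\label{mgf}
\E_Q\big[e^{nf(K)/4}\,1_{\cap_j\mathcal E_j}\big]\le e^{\varepsilon n\bar f(K)/4}.
\end{equation}
The laws with precisions $\widetilde K$ and $K$ both factor into regressions of variable $j$ on $\pa(j)$. Write their coefficients and residual variances as $(\alpha,\sigma^2)$ and $(\alpha',\sigma^2/a)$, suppressing $j$. Put
\[
z=\frac{X_j-\alpha^TX_{\pa(j)}}{\sigma},\qquad y=\frac{(\alpha'-\alpha)^TX_{\pa(j)}}{\sigma},\qquad
u=\frac{(\alpha'-\alpha)^TT_{\pa(j)}(\alpha'-\alpha)}{\sigma^2}.
\]
The matrix $\widetilde K^{-1}$ equals $T$ on each $F_j$. Hence $f=\sum_jf_j$ and $\bar f=-\sum_j\phi_j$, where
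\[
nf_j=n\log a-a\|z-y\|^2+\|z\|^2,\qquad\phi_j=h(a)+au .
\]
On $\mathcal E_j$ we have $\|y\|^2\ge nu/2$, $\|z-y\|^2\ge n(1+u)/2$ and $\|z\|^2\le2n$.

If $a>24$, then on $\mathcal E_j$,
\[
f_j\le\log a+2-a(1+u)/2\le-a(1+u)/4\le-\phi_j/4 .
\]
If $a\le24$, condition on the rows later than $j$. These determine $y$, while $z$ is standard normal under $Q$. A Gaussian integral gives
\[
\E_Q\big[e^{nf_j/4}\mid\text{later rows}\big]=\Big(\frac{2\sqrt a}{1+a}\Big)^{n/2}\exp\Big\{-\frac{a\|y\|^2}{4(1+a)}\Big\}.
\]
On $(0,24]$ we have $\log\frac{1+a}{2\sqrt a}\ge c\,h(a)$, and $\mathcal E_j$ can occur only if $\|y\|^2\ge nu/2$. So in both cases $\E_Q[e^{nf_j/4}1_{\mathcal E_j}\mid\text{later rows}]\le e^{-\varepsilon n\phi_j/4}$. Integrating out the rows from first to last proves \eqref{mgf}.

\emph{Step 4: from an integral to a supremum.} All integrals below are over $\PP_G$ with Lebesgue measure. The Donsker--Varadhan inequality $\E_\xi g\le\KL(P_\xi\|Q)+\log\E_Qe^g$, together with \eqref{twob} and \eqref{mgf}, gives
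\[
\E_\xi\log\int e^{nf/4}\le b+\log\int e^{\varepsilon n\bar f/4}<\infty .
\]
We now use concavity and a homothety, as in \citet{hak}. The substitution $K\mapsto(\widehat\Omega+K)/2$ gives
\[
\int e^{nf/4}\ge2^{-N}e^{n\sup f/8}\int e^{nf/8}.
\]
By Jensen's inequality, $\E_\xi\log\int e^{nf/8}\ge\log\int e^{n\bar f/8}$. The substitution $K\mapsto(1-2\varepsilon)\Omega+2\varepsilon K$, with $\bar f(\Omega)\le0$, gives
\[
\int e^{n\bar f/8}\ge(2\varepsilon)^Ne^{n\bar f(\Omega)/8}\int e^{\varepsilon n\bar f/4}.
\]
Combining these four inequalities, $\E_\xi\sup f\le-\bar f(\Omega)+\frac8n\{b+N\log(1/\varepsilon)\}$. By \eqref{lr} and \eqref{twob},
\[
\E_\xi\,\ell(\hS,\Sigma)\le\frac{12b+8N\log(1/\varepsilon)}{n}.
\]
The average of $b$ over $\xi$ is the entropy of $\xi$, which is at most $Cp$. \qed

\subsection{Proof of Lemma \ref{lem:closure}}\label{pf:closure}

We use the closure under least common ancestors that is standard for protrusion decompositions \citep{flms}. Take a rooted tree decomposition with bags of size at most $w$. Assign each vertex of $A$ to one node whose bag contains it. Working upward from the leaves, mark a node as soon as its remaining subtree has at least $w$ assigned vertices, and discard that subtree. At most $|A|/w$ nodes are marked. Each component of the unmarked nodes has fewer than $w$ assigned vertices.

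Now also mark all least common ancestors of marked nodes. This at most doubles their number. Afterwards each component $\mathcal T$ of the unmarked nodes is adjacent to at most two marked nodes. Let $A'$ be the union of $A$ and the marked bags, so that $|A'|\le3|A|$.

Let $Y_{\mathcal T}$ be the set of vertices of $A'$ that occur in the bags of $\mathcal T$. Each of them lies in an adjacent marked bag or is assigned to $\mathcal T$, so $|Y_{\mathcal T}|\le3w$. Contracting each $\mathcal T$ to one node with bag $Y_{\mathcal T}$ gives a tree decomposition of $G[A']$. Let $H$ be the decomposable graph obtained by making each of its bags complete.

A component of $G[V\setminus A']$ meets no marked bag. So it lies within a single $\mathcal T$, and its neighbours lie in $Y_{\mathcal T}$. Hence $A'$ is collapsible in $G\cup H$. Finally, adding $Y_{\mathcal T}$ to every bag of $\mathcal T$ gives a tree decomposition of $G\cup H$ with bags of size at most $4w$. \qed

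\subsection{Proof of Theorem \ref{thm:single}}\label{pf:single}

The upper bound is Lemma \ref{lem:base}. Theorem \ref{thm:minimax} gives the lower bound $c(p+e_n)/n$. Since $|E|\le e_n+\sum_{v:\,d_v>n}d_v$, it remains to show that $R(\hS,I)\ge c\sum_{v:\,d_v>n}d_v/n$.

Split $V$ into $A$ and $B$ by fair coins, independently of the data. Call $j\in B$ \emph{good} if $S_{\pa(j)\cap A}$ has spectrum in $[1/2,2]$. Given the split, this has probability at least $1/2$. For a hub $v\in A$, let $J_v$ be its good earlier neighbours in $B$.

Condition on the split and on $X_A$. The vectors $(S_{jv})_{v\in\pa(j)\cap A}$, for $j\in B$, are independent with laws $N(0,S_{\pa(j)\cap A}/n)$. For good $j$ we may therefore write, on an enlarged probability space,
\[
S_{jv}=g_{jv}/\sqrt{2n}+\zeta_{jv},
\]
where the $g_{jv}$ are independent standard normals, and $\zeta$ is centred and independent of $g$.

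Process the hubs in $A$ from last to first. Project $(g_{jv})_{j\in J_v}$ onto the subspace of $\mathbb R^{J_v}$ orthogonal to the previous columns, and divide by $2\sqrt{2n}$ to get $\beta_v$. The subspace has dimension $q_v\ge|J_v|-w$ and is independent of the projected vector. By \eqref{lr} and \eqref{Kbeta},
\[
\ell(\hS,I)\ge\Lambda_S(K_\beta)-\Lambda_S(I)=\sum_v\big\{2\beta_v^TS_{Bv}-S_{vv}\|\beta_v\|^2\big\}.
\]
We have $S_{vv}\le2$ whenever $J_v$ is nonempty. So term $v$ has conditional mean at least $(|J_v|-w)/(4n)$. Averaging over the split and $X_A$ gives
\[
R(\hS,I)\ge\sum_{v:\,d_v>n}\frac1{8n}\Big(\frac{d_v-w}4-w\Big)\ge\sum_{v:\,d_v>n}\frac{d_v}{64n}.
\]

Now let $T$ be either of the two single-shape estimators. It agrees on $G$ with $(nS+U)/(n+\delta)$. For the mode this is the likelihood equation, and for the mean it is the $G$-Wishart identity of \citet{rov}. If $U\ne0$, then some $U_{vv}>0$, and $\ell(T,\Sigma)\ge h(T_{vv}/\Sigma_{vv})$ tends to infinity as $\Sigma\to0$. If $U=0$, put $\kappa=n/(n+\delta)$. The determinant property of $\hS$ gives $\ell(T,\Sigma)\ge\ell(\kappa\hS,\Sigma)$, and $R(\kappa\hS,\Omega)=R(\hS,\Omega)+p\,h(\kappa)$ by \eqref{lr}. \qed

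\subsection{Proof of Lemma \ref{lem:gb}}\label{pf:gb}

The defining cover has a clique with at least $w$ vertices, no three of which are pairwise non-adjacent in $G$. By \citet{dm}, a graph on $m$ vertices with no independent triple has a complete minor on at least $m/3$ vertices. So $G$ contains $t>n$ disjoint connected sets, any two of which are joined by an edge.

Let $\Delta\in\LL_G$ be the sum of the Laplacians of spanning trees of these sets, plus the identity on all other vertices. The normalized indicators of the $t$ sets form an orthonormal basis $O$ of $\ker\Delta$. Let $O_\perp$ complete it to an orthonormal basis. Because the sets are pairwise joined, there is a linear map $\Theta\mapsto H_\Theta\in\LL_G$ on symmetric $t\times t$ matrices with $O^TH_\Theta O=\Theta$.

Let $\Theta$ range over a compact set of positive definite matrices, and put $\Omega=H_\Theta+\Delta/\eta$. In the coordinates $(O^Tx,\ \eta^{-1/2}O_\perp^Tx)$, this precision matrix converges uniformly to $\Theta\oplus O_\perp^T\Delta O_\perp$ as $\eta\to0$. So $\Omega\in\PP_G$ for small $\eta$, and the sample laws in these coordinates converge in total variation. Moreover $\log\det\Omega-\log\det\Theta$ is, up to $o(1)$, a function of $\eta$ alone.

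Now take $\Theta=I+(a-1)uu^T$, with $u$ uniform on the unit sphere. The mixture law of a $t\times n$ sample from $N(0,\Theta^{-1})$ is invariant under orthogonal maps of $\mathbb R^t$. Its $n\times n$ Gram matrix is distributed as $W+zz^T/a$. Here $z$ is standard normal, and $W$ is an independent Wishart matrix with $t-1\ge n$ degrees of freedom. Since $W$ has a density, these mixtures converge in total variation as $a\to\infty$.

Hence, for large $a$ and then small $\eta$, the priors with parameters $a$ and $a^2$ give sample laws within total variation distance $1/2$. Their values of $\log\det\Omega$ differ by at least $\frac12\log a$. By the arithmetic--geometric mean inequality, $\ell(T,\Sigma)\ge p\,h(\det(T\Omega)^{1/p})$. Le Cam's two-point argument now gives
\[
M_n(G)\ge\frac p4\min\big\{h(a^{1/(4p)}),\,h(a^{-1/(4p)})\big\},
\]
which tends to infinity with $a$. \qed

\end{document}
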